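# Hierarchical Agglomerative Graph Clustering with Size Penalties: Greedy Modularity in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical agglomerative clustering (HAC) of a graph with $n$ vertices and $m$ edges takes nearly-linear time for triangle-based linkage measures, which ignore the sizes of clusters. We ask what happens when a size penalty is *subtracted* from such a measure, so that a merge changes the similarity of every incident edge. We show that exact HAC still takes nearly-linear time if the edge weights are small integers. In particular, the greedy modularity dendrogram of Clauset, Newman and Moore can be computed deterministically in $O(m\log^2 n)$ time on every unweighted graph. The earlier worst-case bounds were quadratic, even for sparse graphs.

The same algorithm runs in $\tilde O(n\sqrt m)$ time for arbitrary weights, and in $\tilde O(m^{7/6})$ time for directed modularity with bounded integer weights. Under the combinatorial Boolean matrix multiplication conjecture, both exponents are optimal for combinatorial algorithms on sparse graphs. The first is optimal even when all weights lie in $[1,1+\epsilon]$.

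## 1 Introduction

Hierarchical agglomerative clustering is one of the standard ways to organize data into nested groups. It starts from singleton clusters and keeps joining the most similar pair, with similarity defined by a *linkage measure*. When the input is a sparse similarity graph, one would like the running time to be close to the number of edges.

Dhulipala, Eisenstat, Łącki, Mirrokni and Shi [8] identified a property that makes this possible. In a *triangle-based* linkage, a merge changes the similarity of an edge only if it makes that edge parallel to another one. They gave an exact $O(m\log^2 n)$-time algorithm for such measures. These measures do nothing to restrain a growing cluster, and the dendrograms reported for them in [8] are very deep. Average-linkage restrains growth by *dividing* by the cluster sizes. For this measure the exact algorithm of [8] takes $\tilde O(n\sqrt m)$ time, which is conditionally optimal among combinatorial algorithms on sparse weighted graphs [1].

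One can instead *subtract* a penalty:
$$g(A,B)=w(A,B)-\lambda\,\mu(A)\,\mu(B).$$
Here $w$ is a triangle-based linkage and $\mu$ is an additive notion of size. The best-known measure of this form is the increase in modularity [15]. Clauset, Newman and Moore [7] implemented HAC for it in $O(mh\log n)$ time, where $h$ is the depth of the dendrogram. This is $O(m\log^2 n)$ when the dendrogram is balanced. However, their implementation takes at least quadratic time on a star, and unbalanced merges also slow it down on real networks [19].

This raises two questions. Does nearly-linear time survive the subtraction of a size penalty? If it does, which features of the input and of the penalty are responsible? We answer the first question positively for small integer weights. For the second, we show that both the integrality of the weights and the product form of the penalty matter.

### 1.1 Our Contributions

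We analyze one short deterministic algorithm. Each edge is stored at one endpoint, together with a possibly outdated size of the other. When an outdated edge appears to be the best, it is handed to its other endpoint. The algorithm is exact, and it does not require the linkage to be reducible. Below, $W$ is the total edge weight.

**Penalized linkages and modularity.** For positive integer weights and single-, complete- or sum-linkage as the base measure, the algorithm runs in $O(W\log M\log n)$ time. Here $M$ is the total size, with sizes scaled so that every vertex has size at least one (Theorem 3.6). The bound holds for every $\lambda>0$. For greedy modularity on an unweighted graph it is $O(m\log^2 n)$. So the running time that [7] obtained for balanced dendrograms can be achieved on every unweighted input.

**Arbitrary weights.** For real weights the running time is $\tilde O(n\sqrt m)$ (Theorem 3.8).

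**Directed modularity.** In directed modularity [12] the penalty is a sum of two products. For integer weights we prove a running time of $\tilde O(W^{7/6})$ (Theorem 4.3).

**Lower bounds.** Under the combinatorial Boolean matrix multiplication (BMM) conjecture, combinatorial algorithms need $m^{3/2-o(1)}$ time for greedy modularity with weights in $[1,1+\epsilon]$. They need $m^{7/6-o(1)}$ time for greedy directed modularity with weights in $\{1,2,3\}$ (Theorem 5.2).

| Greedy modularity on | Upper bound | Conditional lower bound, $m=O(n)$ |
|---|---|---|
| undirected graphs, bounded integer weights | $O(m\log^2 n)$ | none needed |
| undirected graphs, real weights | $\tilde O(n\sqrt m)$ | $m^{3/2-o(1)}$ |
| directed graphs, bounded integer weights | $\tilde O(m^{7/6})$ | $m^{7/6-o(1)}$ |

### 1.2 Related Work

Maximizing modularity is NP-hard [3], and greedy agglomeration is among the most widely used heuristics for it. To our knowledge, the best earlier bounds for computing the greedy dendrogram are $O(mh\log n)$ [7] and $O(n^2)$. The latter follows from Eppstein's general method for agglomerative clustering [10]. Faster heuristics change the merge rule, perform many merges at once, or move single vertices [19, 16, 2]. They compute different clusterings.

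Our implementation takes three ideas from [8]: merging small adjacency structures into large ones, keeping a cluster's own size out of the values that it stores, and keeping each edge accurate at only one endpoint. Later work on graph-based HAC includes approximate algorithms for average-linkage at very large scale [9], and an exact $O(mh\log n)$ bound for that measure [1]. Our reductions follow Bateni et al. [1], who test for triangles in rounds by letting core vertices absorb private neighbors early or late.

Re-evaluating an upper bound only when it reaches the top of a heap is a classical device [13, 14]. Flipping edges in response to local activity appears in work on dynamic orientations [4, 11]. Our main contribution is the analysis of the number of flips, which uses integrality in place of arboricity.

### 1.3 Preliminaries

Let $G=(V,E,w)$ be a simple undirected graph with positive weights and no isolated vertices. It need not be connected. We write $x_+=\max(x,0)$. Arithmetic operations and comparisons take unit time. For standard modularity with integer weights, all gains become $O(\log W)$-bit integers after scaling by $2W$.

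We use two deterministic data structures. Each maintains a set of at most $n$ points under insertions and deletions, and finds a point maximizing a query linear function.

- In $\mathbb R^2$, each operation takes $O(\log n)$ amortized time, and the space is linear [5].
- In $\mathbb R^3$, each operation takes $O(\log^4 n)$ amortized time [6, Theorem 4.2].

## 2 Graph-Based HAC with Penalties

We view the current clusters as the vertices of a contracted graph. A triangle-based *base linkage* is given by a constant-time function $\mathcal L$. When two adjacent clusters merge, the edges change as follows.

- The edge between them is destroyed.
- If both have edges to a third cluster, of weights $x$ and $y$, these two edges are destroyed. A new edge of weight $\mathcal L(x,y)$ is created, and the two old edges are its *parents*.
- Every other edge survives, with the same identity and weight.

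Each creation lowers the number of edges by one, so at most $2m$ edges ever exist. During its life an edge has two *sides*, each of which is a growing cluster.

**Penalties.** Each vertex has a *mass* $\mu(v)$, and $\mu(A)=\sum_{v\in A}\mu(v)$. We consider two penalties.

- In the *product penalty*, masses are reals $\mu(v)\ge1$ and $p(A,B)=\lambda\mu(A)\mu(B)$ for a parameter $\lambda>0$. We put $M=\mu(V)$.
- In the *directed penalty*, $G$ comes from a digraph with positive integer arc weights, by adding the weights of opposite arcs. The mass of a vertex is the pair $(\operatorname{out}(v),\operatorname{in}(v))$ of its weighted degrees, and
$$p(A,B)=\frac{\operatorname{out}(A)\operatorname{in}(B)+\operatorname{in}(A)\operatorname{out}(B)}{W}.$$
We assume $W\ge 2$ and put $\lambda=1/W$ and $M=W$.

Both penalties are symmetric, nonnegative, and additive over disjoint unions in each argument. For adjacent clusters, both satisfy
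$$\lambda\le p(A,B)\le\lambda M^2. \tag{1}$$

The *gain* of an edge $e$ between $A$ and $B$ is $g(e)=w(e)-p(A,B)$. The HAC problem is to repeatedly merge the sides of an edge of maximum gain, until no edge remains, and to output the sequence of merges. Ties may be broken arbitrarily. The variant that stops when no gain is positive outputs a prefix of this sequence.

**Linkage Measures.** Single-, complete- and sum-linkage use $\mathcal L=\max$, $\min$ and $+$, respectively. Sum-linkage gives the following three measures.

- *Modularity* at resolution $\gamma$ takes $\mu$ to be the weighted degree and $\lambda=\gamma/(2W)$. The standard choice is $\gamma=1$. A merge changes the modularity by $g/W$. Scaling all weights does not affect the merges, so we may assume $\mu(v)\ge 1$.
- The *constant Potts model* [17] takes $\mu\equiv1$. The gain is $|A||B|(a-\lambda)$, where $a$ is the average-linkage similarity of $A$ and $B$.
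- *Directed modularity* [12] takes the directed penalty. Again a merge changes the objective by $g/W$.

**Definition 2.1.** An instance is *integral* if its weights are positive integers, and $\mathcal L(x,y)$ is an integer in $[1,x+y]$ for all positive integers $x,y$.

Single-, complete- and sum-linkage all meet the condition on $\mathcal L$.

## 3 Algorithmic Framework

**Overview.** A merge changes the gains of all incident edges, by different amounts, so even their order changes. But if the mass of one side is frozen, the gain is an affine function of the mass of the other side. We therefore replace the neighbor-heaps of [8] by dynamic convex hulls, and growth of the side that stores an edge becomes free. An edge is expensive only if its two sides grow alternately while its gain stays close to the maximum.

Integrality rules this out. Suppose that the maximum gain is $1-\phi$, and that the lighter side $A$ of an edge $(A,B)$ absorbs a cluster $C$. The contracted edge has weight at least $1$, so $p(A,C)\ge\phi$. The gain of $(A,B)$ then falls by $p(C,B)\ge p(A,C)\ge\phi$. Hence this edge cannot compete again until $\phi$ has doubled. The analysis extends this observation to all gains, and deals with the fact that the maximum gain can also rise.

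### 3.1 Algorithms

**Data Structures and Common Primitives.** One side of each edge $e$ is its *host* and the other is its *guest*. The *snapshot* $S_e$ is the guest as it was when $e$ was created or last flipped. Only $\mu(S_e)$ is stored. We define
$$\operatorname{key}(e)=w(e)-p(\operatorname{host}(e),S_e).$$
The edge is *fresh* if $S_e$ equals the current guest. Since $S_e$ is a subset of the guest and no vertex has zero mass, comparing masses tests freshness.

Each cluster keeps a search tree of its incident edges. It also keeps a *neighbor-hull*, which contains the point $(w(e),\mu(S_e))$ for each edge $e$ that it hosts. One query to this structure finds the hosted edge of largest key. A global heap holds these edges, at most one per cluster.

```
Algorithm 1: Merge(A, B), where |A| ≤ |B|
1  Delete the edge between A and B.
2  For each remaining edge e between A and a cluster C:
3      If there is an edge e' between B and C:
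4          Replace e and e' by a fresh edge of weight L(w(e), w(e')), hosted by B.
5      Else:
6          Let B take the role of A in e (host or guest). Keep the snapshot.
7  Add μ(A) to μ(B) and discard A.
```

```
Algorithm 2: FlipHAC(G)
1  Give every edge an arbitrary host and make it fresh.
2  While an edge remains:
3      Let e be an edge of maximum key.
4      If e is fresh: merge its two sides.          [Algorithm 1]
5      Else flip e: exchange its host and guest, and take a new snapshot.
```

### 3.2 Analysis

The running time is governed by the number of flips.

**Lemma 3.1.** *The key and the gain of an edge never increase. The key is at least the gain, with equality if the edge is fresh. Algorithm 2 solves the HAC problem. If it makes $F$ flips, it takes $O((F+m\log n)\log n)$ time and $O(m)$ space for the product penalty, and $O((F+m\log n)\log^4 n)$ time for the directed penalty.*

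The proof is in Appendix A.1. Lemmas 3.2–3.5 below hold for both penalties.

**Cascades.** A merge is a *seed* if its gain is at most the gain of every earlier merge. A *cascade* consists of a seed and the merges that follow it before the next seed. Its *level* is the gain of its seed. Levels never increase, and every non-seed merge has gain strictly above the level of its cascade.

**Lemma 3.2.** *Every non-seed merge involves the cluster produced by the preceding merge.*

*Proof.* By induction, all clusters that have taken part in the current cascade form a single cluster. An edge not incident to this cluster has the same gain as it had just before the seed. That gain is at most the level, so a non-seed merge cannot use this edge. ∎

**Events.** Fix an edge $e$, and let $f_1,\dots,f_t$ be its flips. The edge is fresh after $f_j$ and is not fresh before $f_{j+1}$. So its guest takes part in some merge between these two flips. Choose one such merge, and let $\Gamma_j$ be its cascade.

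The chosen merges involve the two sides of $e$ alternately, and $e$ survives each of them. By Lemma 3.2, two consecutive chosen merges cannot lie in the same cascade. So $\Gamma_1,\dots,\Gamma_{t-1}$ are distinct and occur in this order. For $2\le j\le t-2$, the cascade $\Gamma_j$ therefore starts after $f_{j-1}$ and ends before $f_{j+2}$, and $e$ exists throughout it. We call these indices $j$ the *events* of $e$. An edge has at most three more flips than events.

During $\Gamma_j$ exactly one side of $e$ grows. We use the following notation.

- The growing side goes from $A_j$ to $A_j^+=A_j\cup C_j$, where $C_j$ is disjoint from $A_j$. The other side is $B_j$.
- The level of $\Gamma_j$ is $\theta_j$, and the penalty of its seed is $\pi_j$.
- The *drop* $d_j=p(C_j,B_j)$ is the increase in the penalty of $e$ during $\Gamma_j$.

By Lemma 3.2, the seed merges a subset of $C_j$ either with $A_j$ or with another subset of $C_j$. We call the event *direct* in the first case and *indirect* in the second.

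Let $g^{\rm first}(e)$ be the gain of $e$ when it is created, and $g^{\rm last}(e)$ its gain just before it is destroyed.

**Lemma 3.3.**

(a) *Every event $j$ of $e$ satisfies $g^{\rm last}(e)\le\theta_j\le g^{\rm first}(e)$.*

(b) *Let $j\le l$, and suppose that $j$ and $l+3$ are events of $e$. Let $\Delta$ be the increase in the penalty of $e$ from the start of $\Gamma_j$ to the end of $\Gamma_l$. Then*
$$\theta_j-\theta_{l+3}\ \ge\ \Delta\ \ge\ d_j+\dots+d_l .$$

*Proof.* We make two observations about any event $j$.

First, $g(e)\le\theta_j$ at the start of $\Gamma_j$, because the seed has maximum gain.

Second, $\operatorname{key}(e)\ge\theta_j$ just before $f_j$. Indeed, this key is then the maximum key, so it is at least the gain of the next merge. That merge belongs to $\Gamma_j$ or to an earlier cascade, so its gain is at least $\theta_j$.

Part (a) follows, since gains and keys never increase and $e$ is created fresh.

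For (b), the gain of $e$ is at most $\theta_j-\Delta$ at the end of $\Gamma_l$. The flip $f_{l+2}$ comes later and sets the key equal to the gain. The key just before $f_{l+3}$ is thus at most $\theta_j-\Delta$. By the second observation it is at least $\theta_{l+3}$. Finally, $\Delta\ge d_j+\dots+d_l$ because the penalty of $e$ never decreases. ∎

**Windows and Runs.** Now let the instance be integral. Let $\operatorname{up}(\theta)=\lfloor\theta_+\rfloor+1$, which is the least positive integer greater than $\theta$. Put
$$\psi(\theta)=\max\{\lambda,\ \operatorname{up}(\theta)-\theta\}.$$
A seed of gain $\theta$ and penalty $\pi$ contracts an edge of weight $\theta+\pi$. This weight is a positive integer greater than $\theta$. Together with (1), this gives
$$\lambda\le\psi(\theta)\le\pi\le\lambda M^2. \tag{2}$$
The *window* of $\theta$ is the pair $\big(\operatorname{up}(\theta),\lfloor\log_2(\psi(\theta)/\lambda)\rfloor\big)$. The numbers with a given window form an interval.

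The *scale* of a number $x\ge1$ is $\lfloor\log_2x\rfloor$, and the scale of $0$ is $-1$. The scale of a cluster is the scale of its mass, taken coordinatewise in the directed case.

For each edge, *discard* the events during whose cascades a side changes scale. Split the remaining events into *runs*. A run is a maximal sequence of consecutive events such that

- their levels have the same window, and
- neither side changes scale between the start of the first event and the end of the last.

**Lemma 3.4.** *In an integral instance, the total number of runs and discarded events, over all edges, is $O(W\log M)$.*

*Proof.* The sides of an edge $e$ change scale $O(\log M)$ times. By Lemma 3.3(a), $\operatorname{up}(\theta_j)$ takes at most $g^{\rm first}(e)_+-g^{\rm last}(e)_++2$ values over the events of $e$. By (2), each value occurs in $O(\log M)$ windows. Levels are monotone, so no window is visited twice. As there are at most $2m\le 2W$ edges, it suffices to show that
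$$\sum_e\big(g^{\rm first}(e)_+-g^{\rm last}(e)_+\big)\le W .$$

Let $e$ have parents $e'$ and $e''$. Penalties are additive and $\mathcal L(x,y)\le x+y$, so $g^{\rm first}(e)\le g^{\rm last}(e')+g^{\rm last}(e'')$. The same inequality then holds for the positive parts. Each edge is a parent at most once. Hence the sum is at most the sum of $g^{\rm first}(e)_+$ over the input edges, which is at most $W$. ∎

**Lemma 3.5.** *For every $\kappa\ge1$, at most $2\kappa+3$ events of a run satisfy $\pi_j\le\kappa d_j$.*

*Proof.* Let the window of the run be $(u,h)$. All its levels lie strictly between $u-2^{h+1}\lambda$ and $u$. By Lemma 3.3(b), the drops of all its events except the last three sum to less than $2^{h+1}\lambda$. By (2), an event with $\pi_j\le\kappa d_j$ has $d_j\ge2^h\lambda/\kappa$. ∎

**Theorem 3.6.** *On every integral instance with a product penalty, Algorithm 2 makes $O(W\log M)$ flips. It runs in $O(W\log M\log n)$ time and $O(m)$ space.*

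*Proof.* Fix a run, and choose a side whose scale is at most that of the other side. Every event $j$ that grows this side has $\mu(A_j^+)<2\mu(B_j)$. Its seed merges a subset of $C_j$ with a subset of $A_j^+$, so
$$\pi_j\le\lambda\mu(C_j)\mu(A_j^+)\le2\lambda\mu(C_j)\mu(B_j)=2d_j .$$
By Lemma 3.5 there are at most $7$ such events. The sides alternate, so the run has at most $15$ events.

By Lemma 3.4 there are $O(W\log M)$ events in total, and hence $O(W\log M)$ flips. The time bound follows from Lemma 3.1, because $W\ge m$ and $M\ge n$. ∎

**Corollary 3.7.** *On an unweighted graph, exact HAC takes $O(m\log^2n)$ deterministic time for modularity at any resolution, and for the constant Potts model with any $\lambda>0$.*

Without integrality, the alternation of the two sides still gives a subquadratic bound on sparse graphs.

**Theorem 3.8.** *For arbitrary positive weights, any base linkage and a product penalty, Algorithm 2 makes $O(n\sqrt m)$ flips. It runs in $O(n\sqrt m\log n+m\log^2n)$ time.*

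The proof is in Appendix A.1.

## 4 Directed Modularity

The proof of Theorem 3.6 uses the fact that one side of an edge is the lighter one. Two-dimensional masses need not be comparable, and Section 5 shows that this changes the complexity. In this section the base linkage is the sum, the penalty is the directed one, and $K=\lceil W^{1/6}\rceil$.

**Overview.** A run can be long only if one side is much heavier in out-degree and the other is much heavier in in-degree. Integrality then forces the sides to absorb clusters of many different degrees, so both sides must be large. Few clusters can be that large at the same time, and this lets us charge the long runs to a potential function.

Split each run further whenever $\lfloor2\theta_j\rfloor$ changes, and call the pieces *segments*. Two levels in one segment differ by less than $1/2$. A segment is *long* if it has at least $80K$ events. An event $j$ is *heavy* if
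$$\operatorname{out}(A_j)>K^3,\qquad\operatorname{in}(C_j)\ge K,\qquad\operatorname{in}(B_j)>K\operatorname{in}(A_j^+). \tag{3}$$

The next two lemmas are proved in Appendix A.2.

**Lemma 4.1.** *There are $O(W\log W)$ segments.*

**Lemma 4.2.** *At least a quarter of the events of a long segment are heavy.*

**Theorem 4.3.** *For directed modularity with positive integer weights, Algorithm 2 makes $O(W^{7/6}\log W)$ flips. It runs in $O(W^{7/6}\log W\log^4n)$ time.*

*Proof.* By Lemmas 3.4 and 4.1, only $O(KW\log W)$ events lie outside long segments. By Lemma 4.2, it remains to count the heavy events. Let $Z(v)$ be the current cluster of $v$, and define
$$\Phi=\sum_{v\in V}\operatorname{out}(v)\,\ln\big(1+\operatorname{in}(Z(v))\big).$$
No term ever decreases, and $0\le\Phi\le W\ln(1+W)$.

Consider a cascade that has at least one heavy event $j$, and let $Z$ be the cluster that it produces. Its heavy events belong to distinct edges, all incident to $Z$ at the end of the cascade. The other sides of these edges are disjoint, and by (3) each has in-degree above $K\operatorname{in}(Z)$. So the cascade has at most $W/(K\operatorname{in}(Z))$ heavy events.

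Using $\ln(y/x)\ge(y-x)/y$, the cascade increases $\Phi$ by at least
$$\operatorname{out}(A_j)\ln\frac{1+\operatorname{in}(Z)}{1+\operatorname{in}(A_j)}\ \ge\ \frac{\operatorname{out}(A_j)\operatorname{in}(C_j)}{1+\operatorname{in}(Z)}\ \ge\ \frac{K^4}{2\operatorname{in}(Z)}.$$
The number of its heavy events is therefore at most $2W/K^5$ times the increase in $\Phi$.

Summing over cascades gives at most $2W^2\ln(1+W)/K^5=O(W^{7/6}\log W)$ heavy events. Lemma 3.1 gives the running time. ∎

## 5 Lower Bounds

The combinatorial BMM conjecture says that no combinatorial algorithm multiplies two $k\times k$ Boolean matrices in $O(k^{3-\delta})$ time, for any $\delta>0$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. The conjecture is equivalent to the same statement for detecting a triangle in a $k$-vertex graph [18], which may be taken to be tripartite.

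**Construction.** Both reductions use the round structure of [1]. Let $H$ be a tripartite graph with parts $X$, $Y$ and $\{z_1,\dots,z_q\}$, where $|X|=|Y|=k$. The HAC instance has three ingredients.

- The *core* vertices are $X\cup Y$. The *core edges* are the edges of $H$ between $X$ and $Y$.
- Each core vertex $v$ has $q$ private neighbors, called its *tokens*, with indices $1,\dots,q$. Its token of index $r$ is *late* if $vz_r$ is an edge of $H$, and *early* otherwise.
- *Padding edges* fix the degrees and the total weight. Each is an isolated edge, or joins a core vertex or token to a new vertex with no other neighbor.

A clustering is *in round $r$* if every core vertex has absorbed either its first $r-1$ tokens or its first $r$ tokens, the former holds for at least one core vertex, and no other merge has occurred. Core vertices of the former kind are *waiting*.

The instance is *well ordered* if, in every clustering in round $r$, each edge of one of the following types has strictly larger gain than each edge of a later type:

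1. edges from core clusters to early tokens of index $r$;
2. core edges whose two ends are waiting;
3. edges from core clusters to late tokens of index $r$;
4. all other edges.

**Lemma 5.1.** *In a well-ordered instance, however ties are broken, one of the first $2kq$ merges contracts a core edge if and only if $H$ has a triangle.*

*Proof.* Round $r$ begins with the absorption of all early tokens of index $r$. The core vertices that still lack their token of index $r$ are then exactly the neighbors of $z_r$. If two of them are adjacent, a core edge is contracted next. Otherwise $z_r$ lies in no triangle, the late tokens are absorbed, and the round ends after exactly $2k$ merges. ∎

**Theorem 5.2.** *Assume the combinatorial BMM conjecture, and fix $\epsilon,\delta>0$.*

(a) *No combinatorial algorithm solves HAC for standard modularity in $O(m^{3/2-\delta})$ time. This holds even if $m=O(n)$, $W=O(m^{3/2})$, and the weights are integers within a factor $1+\epsilon$ of one another.*

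(b) *No combinatorial algorithm solves HAC for directed modularity in $O(m^{7/6-\delta})$ time. This holds even if $m=O(n)$ and all arc weights lie in $\{1,2,3\}$.*

Appendix A.3 gives the two well-ordered instances and completes the proof. By part (a), neither the exponent of $W$ in Theorem 3.6 nor the exponent $3/2$ that Theorem 3.8 gives on sparse graphs can be lowered. By part (b), the same holds for the exponent $7/6$ in Theorem 4.3.

## 6 Conclusion

Subtracting a product penalty from single-, complete- or sum-linkage keeps exact HAC nearly-linear on graphs with small integer weights. This removes the dendrogram depth from the running time of greedy modularity clustering. With real weights or directed edges, the same algorithm attains the exponents $3/2$ and $7/6$ on sparse graphs, and both are conditionally optimal for combinatorial algorithms.

We have not evaluated the algorithm experimentally. It would be useful to know whether a simpler structure can replace the dynamic hulls at no asymptotic cost. It also remains open whether fast matrix multiplication helps in the two harder cases, and whether Theorem 5.2(b) holds with all arc weights equal to one.

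## References

[1] M. Bateni, L. Dhulipala, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, and J. Łącki. It's hard to HAC with average linkage! In *ICALP*, 2024. arXiv:2404.14730.

[2] V. D. Blondel, J.-L. Guillaume, R. Lambiotte, and E. Lefebvre. Fast unfolding of communities in large networks. *J. Stat. Mech.*, P10008, 2008.

[3] U. Brandes, D. Delling, M. Gaertler, R. Görke, M. Hoefer, Z. Nikoloski, and D. Wagner. On modularity clustering. *IEEE Trans. Knowl. Data Eng.*, 20(2), 2008.

[4] G. S. Brodal and R. Fagerberg. Dynamic representations of sparse graphs. In *WADS*, 1999.

[5] G. S. Brodal and R. Jacob. Dynamic planar convex hull. In *FOCS*, 2002.

[6] T. M. Chan. Dynamic geometric data structures via shallow cuttings. In *SoCG*, 2019. arXiv:1903.08387.

[7] A. Clauset, M. E. J. Newman, and C. Moore. Finding community structure in very large networks. *Phys. Rev. E*, 70:066111, 2004.

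[8] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni, and J. Shi. Hierarchical agglomerative graph clustering in nearly-linear time. In *ICML*, 2021. arXiv:2106.05610.

[9] L. Dhulipala, J. Lee, J. Łącki, and V. Mirrokni. TeraHAC: Hierarchical agglomerative clustering of trillion-edge graphs. arXiv:2308.03578, 2023.

[10] D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. *ACM J. Exp. Algorithmics*, 5, 2000.

[11] H. Kaplan and S. Solomon. Dynamic representations of sparse distributed networks: A locality-sensitive approach. In *SPAA*, 2018.

[12] E. A. Leicht and M. E. J. Newman. Community structure in directed networks. *Phys. Rev. Lett.*, 100:118703, 2008.

[13] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*. Springer, 1978.

[14] D. Müllner. Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.

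[15] M. E. J. Newman. Fast algorithm for detecting community structure in networks. *Phys. Rev. E*, 69:066133, 2004.

[16] P. Schuetz and A. Caflisch. Efficient modularity optimization by multistep greedy algorithm and vertex mover refinement. *Phys. Rev. E*, 77:046112, 2008.

[17] V. A. Traag, P. Van Dooren, and Y. Nesterov. Narrow scope for resolution-limit-free community detection. *Phys. Rev. E*, 84:016114, 2011.

[18] V. Vassilevska Williams and R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM*, 65(5), 2018.

[19] K. Wakita and T. Tsurumi. Finding community structure in mega-scale social networks. In *WWW*, 2007.

## A Deferred Proofs

### A.1 Framework Analysis

**Proof of Lemma 3.1.** The weight of an edge is fixed, its sides only grow, and its snapshot is a subset of its guest. Since $p$ is monotone, the gain never increases, the key never increases between flips, and the key is at least the gain. They are equal for a fresh edge, so a flip lowers the key to the gain.

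A fresh edge of maximum key therefore has maximum gain. Each edge is flipped at most once between two consecutive merges. So the algorithm terminates and is correct.

For the running time, note that the keys of the edges hosted by a cluster depend only on its mass and its neighbor-hull. Whenever either changes, we query the hull and update the cluster's entry in the global heap. Coinciding points share one representative in the hull, which we locate with a search tree.

A flip costs $O(1)$ operations on hulls, trees and the heap. A merge costs $O(1)$ such operations for each edge incident to the cluster $A$ with fewer vertices. The number of these edges is at most the sum of the unweighted input degrees of the vertices of $A$. A vertex lies in the smaller cluster at most $\log_2n$ times. So all merges together cost $O(m\log n)$ operations. The bounds now follow from Section 1.3. ∎

**Proof of Theorem 3.8.** Let $s=n/\sqrt m\ge1$. Call a flip *small* if some side of the edge has fewer than $s$ vertices at that moment. The small flips of an edge precede its other flips.

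By the time of the $j$-th flip, each side has merged at least $\lfloor(j-1)/2\rfloor$ times, so it has at least $j/2$ vertices. Hence an edge has fewer than $2s$ small flips.

Consider a flip whose preceding flip of the same edge is not small. Charge it to a merge of the guest between these two flips. The flips charged to one merge belong to distinct edges that survive the merge. These edges join the new cluster to distinct clusters of at least $s$ vertices each. So a merge receives at most $n/s$ charges.

The total number of flips is at most $2m(2s+1)+n^2/s=O(n\sqrt m)$. Lemma 3.1 gives the running time. ∎

### A.2 Directed Modularity

**Proof of Lemma 4.1.** By Lemma 3.3(a), the runs of an edge $e$ are split at most $2(g^{\rm first}(e)-g^{\rm last}(e))+1$ times in total. By Lemma 3.4, it suffices to show that $\sum_e(g^{\rm first}(e)-g^{\rm last}(e))\le W$.

For sum-linkage, the first gain of a created edge equals the sum of the last gains of its parents. So the sum telescopes to the total initial gain of the input edges, minus the total gain of all merges. The former is at most $W$. The contracted edges have total weight $W$, and their total penalty is at most
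$$\sum_{\{u,v\}}p(\{u\},\{v\})\le\operatorname{out}(V)\operatorname{in}(V)/W=W.$$
So the total gain of all merges is nonnegative. ∎

**Proof of Lemma 4.2.** Let the segment have $R\ge80K$ events. Each side grows in at least $40K$ of them. Lemma 3.5 applies, because a segment is part of a run.

*Step 1: each side dominates in one coordinate.* By Lemma 3.5, at most $8K+3<40K$ events satisfy $\pi_j\le4Kd_j$. So each side grows in some event with $\pi_j>4Kd_j$. Every event satisfies
$$W\pi_j\le\operatorname{out}(A_j^+)\operatorname{in}(C_j)+\operatorname{in}(A_j^+)\operatorname{out}(C_j),$$
$$Wd_j=\operatorname{out}(B_j)\operatorname{in}(C_j)+\operatorname{in}(B_j)\operatorname{out}(C_j).$$
Hence $\pi_j>4Kd_j$ implies that some coordinate of $\mu(A_j^+)$ exceeds $4K$ times the same coordinate of $\mu(B_j)$.

During the segment, each coordinate of each side either stays zero or changes by a factor less than two. So in that coordinate, the growing side exceeds $K$ times the other side, even if the two are measured at different moments of the segment. The two sides cannot dominate in the same coordinate. We may therefore name them the *out-side* and the *in-side*, so that at any moments of the segment,
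$$\operatorname{out}(\text{out-side})>K\operatorname{out}(\text{in-side}),\qquad\operatorname{in}(\text{in-side})>K\operatorname{in}(\text{out-side}). \tag{4}$$
An *out-event* grows the out-side, and an *in-event* grows the in-side.

*Step 2: at most five out-events are indirect.* The seed of such an event merges two disjoint subsets of $C_j$. Using (4),
$$W\pi_j\le\operatorname{out}(C_j)\operatorname{in}(C_j)\le\operatorname{out}(C_j)\operatorname{in}(B_j)\le Wd_j.$$
Now apply Lemma 3.5 with $\kappa=1$.

*Step 3: if $j$ and $j+4$ lie in the segment, then $\theta_j-\theta_{j+4}\ge1/W$.* By (4), the out-side has positive out-degree and the in-side has positive in-degree. If the in-side also has positive out-degree, then every out-event has positive drop. Otherwise its out-degree stays zero. Every in-event then adds positive in-degree, and so has positive drop.

In both cases $d_j+d_{j+1}>0$. Drops are multiples of $1/W$, so Lemma 3.3(b) gives the claim.

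*Step 4: comparing two direct out-events.* For a direct out-event $j$, let $P_j\subseteq C_j$ be the cluster that the seed merges with $A_j$. Suppose that $j<l$ are direct out-events with $\operatorname{in}(P_j)=\operatorname{in}(P_l)=x$, and that $l+3$ lies in the segment. We claim that
$$\theta_j-\theta_{l+3}\ge K(\theta_j-\theta_l). \tag{5}$$

Put $y=\operatorname{out}(A_l^+)-\operatorname{out}(A_j)$ and $b=\operatorname{in}(B_j)$. From the start of $\Gamma_j$ to the end of $\Gamma_l$, the penalty of the edge increases by at least $yb/W$. By Lemma 3.3(b),
$$yb/W\le\theta_j-\theta_{l+3}<1/2. \tag{6}$$

The two seed penalties satisfy
$$W(\pi_l-\pi_j)=x\big(\operatorname{out}(A_l)-\operatorname{out}(A_j)\big)+\operatorname{in}(A_l)\operatorname{out}(P_l)-\operatorname{in}(A_j)\operatorname{out}(P_j).$$
By (4), each of $x$, $\operatorname{in}(A_j)$ and $\operatorname{in}(A_l)$ is less than $b/K$. Moreover, $\operatorname{out}(A_l)-\operatorname{out}(A_j)+\operatorname{out}(P_l)\le y$ and $\operatorname{out}(P_j)\le y$. Therefore
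$$|\pi_l-\pi_j|\le\frac{yb}{KW}<\frac12. \tag{7}$$

The weights of the two seed edges are the integers $\theta_j+\pi_j$ and $\theta_l+\pi_l$. They differ by less than one, so they are equal. Thus $\theta_j-\theta_l=\pi_l-\pi_j$, and (5) follows from (6) and (7).

*Step 5: at most 14 direct out-events share a value of $\operatorname{in}(P_j)$.* Suppose that $j_0<j_1<\dots<j_{14}$ share a value. The sides alternate, so $j_{r+2}\ge j_r+4$. Put $u_r=\theta_{j_0}-\theta_{j_{2r}}$.

Step 3 gives $u_1\ge1/W$. For $1\le r\le6$, monotonicity of the levels and (5) give
$$u_{r+1}\ge\theta_{j_0}-\theta_{j_{2r}+3}\ge Ku_r.$$
Hence $u_7\ge K^6/W\ge1$. This is impossible within one segment.

*Step 6: counting heavy events.* An out-event with $\operatorname{in}(C_j)<K$ is either indirect, or direct with $\operatorname{in}(P_j)\in\{0,\dots,K-1\}$. By Steps 2 and 5, there are at most $14K+5\le19K$ such events.

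Exchanging the two coordinates shows in the same way that at most $19K$ in-events have $\operatorname{out}(C_j)<K$. So at least $K$ in-events each add out-degree at least $K$, and the in-side ends the segment with out-degree at least $K^2$. By (4), the out-side has out-degree above $K^3$ throughout the segment.

Every out-event thus satisfies the first condition of (3). It satisfies the third by (4), and all but $19K$ out-events satisfy the second. The number of heavy events is at least $(R-1)/2-19K\ge R/4$. ∎

### A.3 Lower Bounds

**Proof of Theorem 5.2(a).** Assume $\epsilon\le1$ and take $q=k$. Put
$$L=\lceil20/\epsilon\rceil,\qquad U=Lk,\qquad c=64LU,\qquad w_0=U+17k+2.$$
For $1\le r\le k$, put $s_r=k+r-1$ and $T_r=w_0-4s_r^2/k$. Since $s_r<2k$, we have $T_r-2>U+k$.

*Weights.* Core edges have weight $w_0$. The edge to a token of index $r$ has weight $\lfloor T_r+4s_r/k\rfloor+1$ if the token is early, and $\lfloor T_r+4s_r/k\rfloor-1$ if it is late. Padding edges have integer weights in $[U,U+k]$. All weights lie in $[U,U+20k]\subseteq[U,(1+\epsilon)U]$.

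*Padding.* Every integer $N\ge LU$ is a sum of $\lfloor N/U\rfloor$ integers from $[U,U+k]$. Indeed, there are at least $L$ summands, and the remainder of $N$ modulo $U$ is less than $Lk$.

Before padding, a token has weighted degree at most $2U$, and a core vertex has weighted degree at most $4kU$. So we can pad every token to weighted degree exactly $c$, and every core vertex to exactly $kc$. The total weight is then at most $4k^2c$. We add isolated edges to reach
$$W=kc^2/8=8L^2k^2c.$$
The instance has at least $2k^2$ vertices and at most $W/U=O(k^2)$ edges, and $W=O(k^3)$.

*The instance is well ordered.* Two clusters of weighted degrees $\sigma c$ and $\sigma'c$ have penalty $\sigma\sigma'c^2/(2W)=4\sigma\sigma'/k$. In round $r$, a token has $\sigma=1$. A core cluster has $\sigma=s_r$ if it is waiting, and $\sigma=s_r+1$ otherwise. The gains are as follows.

- Edges of type 1 have gain in $(T_r,T_r+1]$.
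- Edges of type 2 have gain $T_r$.
- Edges of type 3 have gain in $(T_r-2,T_r-1]$.
- Other core edges have gain at most $T_r-4s_r/k\le T_r-4$.
- Edges from core clusters to tokens of index $r'>r$ have gain at most
$$T_{r'}+\tfrac4k(s_{r'}-s_r)+1=T_r+1-\tfrac4k(s_{r'}-s_r)(s_{r'}+s_r-1)\le T_r-7.$$
- Padding edges have gain at most $U+k<T_r-2$.

The instance is built in $O(k^2)$ time. By Lemma 5.1, an $O(m^{3/2-\delta})$-time algorithm would detect a triangle in $H$ in $O(k^2+k^{3-2\delta})$ time. ∎

**Proof of Theorem 5.2(b).** We first build an instance for $k=q^3$. Put
$$s_1=4000q^2,\qquad D=20qs_1=80000k,\qquad c_r=\lfloor s_r^2/D\rfloor,\qquad s_{r+1}=s_r+c_r.$$
Whenever $s_1\le s_r\le2s_1$, we have $200q\le c_r\le800q$. Since $800q^2\le s_1$, induction shows that both pairs of bounds hold for all $r\le q$. Also $s_{r+1}^2-s_r^2\ge2s_1\cdot200q=20D$, so $c_{r+1}\ge c_r+20$.

*Weights.* Core arcs go from $X$ to $Y$ and have weight $3$. Each $x\in X$ has an arc of weight $2$ to each of its tokens. Each $y\in Y$ has an arc of weight $2$ from each of its tokens.

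*Padding.* We add padding arcs of weight $1$ to obtain the following masses $(\operatorname{out},\operatorname{in})$.

- Each $x\in X$ has mass $(D,s_1)$.
- Its token of index $r$ has mass $(0,c_r-1)$ if early, and $(0,c_r+2)$ if late.
- For each $y\in Y$ and its tokens, the two coordinates are exchanged.

This is possible because $3k+2q\le D$ and $c_r-1\ge2$. The total weight so far is at most $2k(D+s_1+q(800q+2))\le6kD\le D^2$. We add isolated arcs to reach $W=D^2$. The instance has $\Theta(k^2)$ vertices and arcs.

*The instance is well ordered.* In round $r$, the cluster of $x\in X$ has mass $(D,\sigma_x)$, and the cluster of $y\in Y$ has mass $(\sigma_y,D)$. A waiting core vertex has $|\sigma-s_r|\le2q$. Any other core vertex has $\sigma\ge s_r+c_r-2q$.

Write each gain as $2-\xi/D$, so that a smaller $\xi$ means a larger gain. For the edge between a core cluster and a token, $\xi$ is the nonzero coordinate of the token's mass. A core edge has gain $3-(D^2+\sigma_x\sigma_y)/D^2$, so it has $\xi=\sigma_x\sigma_y/D$.

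- Edges of type 1 have $\xi=c_r-1$.
- Edges of type 2 have $|\sigma_x\sigma_y-s_r^2|\le4qs_r+4q^2<D$. Hence $c_r-1<\xi<c_r+2$.
- Edges of type 3 have $\xi=c_r+2$.
- Other core edges have
$$\sigma_x\sigma_y\ge(s_r-2q)^2+c_r(s_r-2q)>s_r^2-D+100qs_1=s_r^2+4D.$$
Hence $\xi>c_r+4$.
- Edges from core clusters to tokens of larger index have $\xi\ge c_r+19$.
- Padding edges have gain at most $1$, so $\xi\ge D>c_r+2$.

*The reduction.* Take a tripartite graph whose three parts have size $k$. By adding isolated vertices, which increases $k$ by at most a constant factor, we may assume $k=q^3$. Split the third part into $q^2$ groups of size $q$, and build the instance above for each group.

By Lemma 5.1, an $O(m^{7/6-\delta})$-time algorithm would detect a triangle in
$$q^2\cdot O\big(k^2+k^{7/3-2\delta}\big)=O\big(k^{8/3}+k^{3-2\delta}\big)$$
time. ∎
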